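\documentclass{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title{Resampled Stochastic Riccati Equations: Sample Size Independent of the State Dimension under Moment and Horizon Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal controllers for linear systems with independent and identically distributed (i.i.d.) matrices are computed from stochastic Riccati equations, whose expectations are often replaced by averages over sampled matrices.
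This paper asks how many samples are needed.
We assume mean-square stabilizability, a moment condition, and a bound $\tau$ on the ratio of the optimal cost matrix to the state weight.
For sub-Gaussian matrices, including all Gaussian ones, we prove that $O((m+\ln(1/\delta))/\epsilon)$ samples in total suffice if every Riccati iteration draws a new batch.
With probability $1-\delta$, the resulting constant gain is mean-square stabilizing, and its cost is within a factor $1+\epsilon$ of the optimum for an initial distribution fixed in advance.
Here $m$ is the number of inputs.
The hidden factor is polynomial in $\tau$ and the sub-Gaussian constant, and it does not involve the state dimension $n$.
The order in $m$, $\epsilon$, and $\delta$ is optimal.
Under a fourth-moment condition alone, a larger bound holds that is still independent of $n$.
In contrast, a Riccati equation built on one reused sample set needs $\Omega(n)$ samples for a Gaussian system with $m=1$ and $\tau=3$, whatever probability weights are assigned to the samples.
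\end{abstract}

\section{Introduction}

Linear systems whose matrices are drawn independently at each time step model packet loss, random sampling intervals, and state- or input-dependent noise.
For a quadratic cost, the optimal controller is a constant gain obtained from a stochastic Riccati equation \citep{Koning82}.
\citet{Ito23} extended this equation to weighted stochastic Riccati (WSR) equations, in which a weight function tilts the expectation to produce risk-sensitive gains.

The expectations in these equations must often be replaced by sample averages, because the distribution is unknown or the integrals have no closed form.
The designed gain is then random.
\citet{Ito23} drew attention to this effect and showed numerically that a bounded weight makes the gain less variable than an exponential one.
Their study raises two questions.
How many sampled matrices does a design need?
Can a good choice of weights attain that number?

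The obstacle is the dimension.
With $n$ states and $m$ inputs, the equation involves the second moments of $n(n+m)$ random entries.
The closest finite-sample results known to us estimate the covariance of the uncertain parameters \citep{Coppens20a,Coppens20b}.
Their sample sizes grow with the number of these parameters, which is $n(n+m)$ in the absence of structure.
\citet{Du22} proved almost sure convergence of a Q-learning recursion driven by sampled matrices.
\citet{Gravell21} obtained dimension-dependent guarantees for policy gradient methods driven by trajectories.
Some planning methods have no explicit dependence on the state space \citep{Kearns02,Zhang25}, but their bounds are exponential in the horizon or the accuracy, and they do not return a stabilizing gain.

For additive noise, solving the Riccati equation of an estimated model is known to be efficient \citep{Mania19}.
We show that for random matrices the corresponding design can waste a factor of order $n$, and that the state dimension can be removed from the sample size altogether.
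All results assume mean-square (MS) stabilizability and a bound $\Pi_*\preceq\tau Q$, where $\Pi_*$ is the optimal cost matrix and $Q$ is the state weight.

\begin{enumerate}
\item \textbf{Independence of the state dimension:}
If each Riccati iteration uses a new batch, a number of samples independent of $n$ gives a gain that is MS stabilizing and near-optimal for a fixed initial distribution (Theorem \ref{thm:main}).
A fourth-moment condition suffices.
The mean and covariance are unknown and have no assumed structure.

\item \textbf{Optimality:}
For sub-Gaussian matrices, with $\tau$ and the sub-Gaussian constant fixed, the total is $O((m+\ln(1/\delta))/\epsilon)$ for relative error $\epsilon$ and failure probability $\delta$.
No design rule has a smaller order (Theorem \ref{thm:lower}).
Near-optimality for all initial states at once requires $\Omega(n/\epsilon)$ samples.

\item \textbf{Limits of weighting:}
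For a single-input Gaussian system with $\tau=3$, every probability weighting of $N\ll n$ reused samples gives, with high probability, a cost of $\Omega(\sqrt{n/N})$ times the optimum (Theorem \ref{thm:reuse}).
The weights may depend on the solution, as in the WSR equations.
For sub-Gaussian matrices, a sample size linear in $n+m$ is sufficient under reuse.
\end{enumerate}

Drawing a new batch at each step of dynamic programming is an old idea \citep{Kearns99,Haskell16}, and our recursion is a batch relative of that of \citet{Du22}.
What is new is the analysis.
With far fewer than $n$ samples, the iterates need not be close to the true solution in matrix norm, so the usual perturbation theory does not apply.

Three restrictions should be noted.
A sample is a whole pair of system matrices, not a state transition.
Our upper and lower bounds differ by a power of $\tau$.
Theorem \ref{thm:main} covers fixed weight functions, but not weights that depend on the unknown solution.

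Section \ref{sec:problem} formulates two problems, and Sections \ref{sec:method} and \ref{sec:limits} solve them.
Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} lists open questions.
The proofs are in the appendices.

\medskip
\noindent\textbf{Notation:}
\begin{itemize}
\item $|z|$, $\|X\|$: the Euclidean norm and the induced matrix norm
\item $X\succeq Y$: positive semidefiniteness of the symmetric matrix $X-Y$
\item $\|X\|_q:=(\E\|X\|^q)^{1/q}$: the $L^q$ norm of a random scalar or matrix
\item $[X]_q:=\sup_{|z|=1}\|z^\top Xz\|_q$: the weak $L^q$ norm of a random symmetric matrix, with $z$ deterministic
\item $H^{xx},H^{xu},H^{ux},H^{uu}$: the blocks of a matrix $H$ acting on $\mathbb{R}^n\times\mathbb{R}^m$
\item $\cL(H):=(H^{uu})^{-1}H^{ux}$ and $\cS(H):=H^{xx}-H^{xu}\cL(H)$ for $H\succ0$.
The minimum over $u$ of the quadratic form of $H$ at $(x,u)$ is $x^\top\cS(H)x$, attained at $u=-\cL(H)x$.
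Hence $\cS$ preserves the order $\succeq$.
\end{itemize}

\section{Problem setting}\label{sec:problem}

\subsection{Target systems}

We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathbb{R}^n,\quad u_t\in\mathbb{R}^m,
\end{equation}
where the matrices $[A_t\;B_t]$ are i.i.d. copies of $F=[A\;B]$ and $\E\|F\|^2<\infty$.
The entries of $F$ may be dependent.
The initial state is independent of these matrices and has second moment $X_0:=\E[x_0x_0^\top]\ne0$.
A deterministic $x_0$ is allowed.
Given $Q\succ0$ and $R\succ0$, the cost of the controller $u_t=-Lx_t$ is
\[
J(L):=\sum_{t=0}^\infty\E[x_t^\top Qx_t+u_t^\top Ru_t].
\]
The gain $L$ is \emph{MS stabilizing} if $\E|x_t|^2\to0$ for every deterministic $x_0$.

Put $C:=\diag(Q,R)$ and $\cF(P):=\E[F^\top PF]$.
If an MS stabilizing gain exists, the stochastic Riccati equation
\begin{equation}\label{eq:ric}
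\Pi=\cS(C+\cF(\Pi))
\end{equation}
has a unique positive semidefinite solution $\Pi_*$, and the optimal cost is $J_*=\tr(\Pi_*X_0)$ (Lemma \ref{lem:koning}).

\subsection{Main problems}

\begin{assumption}[Effective horizon]\label{ass:horizon}
An MS stabilizing gain exists, and $\Pi_*\preceq\tau Q$ for a given number $\tau\ge2$.
\end{assumption}

This says that the optimal cost from any state is at most $\tau$ times its one-step state cost.

\begin{assumption}[Moments]\label{ass:moment}
For a given $K\ge1$, the inequality
\begin{equation}\label{eq:moment}
\|y^\top Fz\|_r\le K\sqrt r\,\|y^\top Fz\|_2\qquad\text{for all }y\in\mathbb{R}^n,\ z\in\mathbb{R}^{n+m}
\end{equation}
holds either for all $r\ge2$ (the sub-Gaussian case, {\rm SG}) or for $r=4$ (the fourth-moment case, {\rm FM}).
\end{assumption}

We call a gain \emph{$\epsilon$-optimal for $X_0$} if it is MS stabilizing and $J(L)\le(1+\epsilon)J_*$.
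The designer does not know the law of $F$.
The available data are i.i.d. samples of $F$, independent of the plant's own matrices and initial state.

\medskip
\noindent\textbf{Problem 1 (Design from samples):}
Find a gain that is $\epsilon$-optimal for $X_0$ with probability at least $1-\delta$, using a number of samples that does not depend on $n$.

\begin{example}[Gaussian matrices]
Suppose that the entries of $F$ are jointly Gaussian, with any mean and any covariance.
If $y^\top Fz$ has mean $\mu$ and variance $\sigma^2$, its $L^r$ norm is at most $|\mu|+\sigma\sqrt{r-1}\le\sqrt{r(\mu^2+\sigma^2)}$.
Thus {\rm SG} holds with $K=1$.
\end{example}

\begin{example}[Gaussian and Laplace entries]
The numerical study of \citet{Ito23} uses these two distributions.
If the entries are independent, every centered linear form has kurtosis at most $6$.
Since $|\mu|+6^{1/4}\sigma\le2\sqrt{\mu^2+\sigma^2}$, {\rm FM} holds with $K=1$.
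\end{example}

\begin{example}[Weighted costs]
Let $w(F)\in[w_-,w_+]$ be a known weight with mean one and $w_->0$.
For a linear controller, the weighted cost of \citet{Ito23} equals the cost $J$ of the system with matrices $\sqrt{w(F)}\,F$.
These matrices satisfy \eqref{eq:moment} with the constant $K\sqrt{w_+/w_-}$.
Problem 1 therefore includes this cost whenever the weighted system satisfies Assumption \ref{ass:horizon}.
\end{example}

\noindent\textbf{Problem 2 (Necessary sample size):}
Determine how many samples are needed by an arbitrary design rule, and by a Riccati equation built on one weighted sample set.

\section{Proposed method: solution to Problem 1}\label{sec:method}

\subsection{The resampled difference equations}

\begin{definition}[Resampled Riccati difference equations]
Given batch sizes $N_1,\dots,N_T$, let $F_{s,i}$ $(1\le s\le T,\ 1\le i\le N_s)$ be independent samples of $F$.
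Start from $\Pi_0:=Q$, and for $s=1,\dots,T$ set
\begin{equation}\label{eq:alg}
\begin{gathered}
\widehat\cF_s(P):=\frac1{N_s}\sum_{i=1}^{N_s}F_{s,i}^\top PF_{s,i},\\
H_s:=C+\widehat\cF_s(\Pi_{s-1}),\qquad \Pi_s:=\cS(H_s),\qquad L_s:=\cL(H_s).
\end{gathered}
\end{equation}
The designed controller is $u_t=-L_Tx_t$.
\end{definition}

The recursion is always well defined because $H_s\succeq C\succ0$.
Each sample is used once, at a cost of $O((n+m)^3)$ operations.
The covariance of $F$ is never formed, and $X_0$ is not used.

\subsection{How many samples suffice}

For $\delta\in(0,1)$, define
\[
\nu(\delta):=
\begin{cases}
K^4\,(m+\ln(1/\delta))&\text{in case SG},\\
K^4\,m^2/\delta&\text{in case FM}.
\end{cases}
\]

\begin{theorem}[Solution to Problem 1]\label{thm:main}
There is an absolute constant $c_0$ with the following property.
Let Assumptions \ref{ass:horizon} and \ref{ass:moment} hold, let $\epsilon,\delta\in(0,1)$, and choose
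\begin{equation}\label{eq:batch}
T:=\Big\lceil\tau\ln\frac{c_0\tau}{\epsilon}\Big\rceil,\qquad
N_s:=\Big\lceil c_0\tau^3\nu(\delta/T)+\frac{c_0\tau^2\nu(\delta)}{\epsilon}\Big(1-\frac1\tau\Big)^{(T-s)/4}\Big\rceil .
\end{equation}
Then, for each fixed $X_0$, the gain $L_T$ is $\epsilon$-optimal for $X_0$ with probability at least $1-\delta$.
The total number of samples is at most
\begin{equation}\label{eq:total}
4c_0\tau^3\Big(\frac{\nu(\delta)}{\epsilon}+T\,\nu(\delta/T)\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:main}.
\end{proof}

\begin{remark}[Contribution of Theorem \ref{thm:main}]
The bound \eqref{eq:total} does not contain $n$.
In case {\rm SG}, we have $\nu(\delta/T)\le(1+\ln T)\nu(\delta)$, so the bound is $O((m+\ln(1/\delta))/\epsilon)$ with a factor polynomial in $\tau$ and $K$.
The stability conclusion holds for all initial states simultaneously.
Only the cost comparison refers to $X_0$.
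\end{remark}

\begin{remark}[Idea of the proof]
Each batch is independent of the matrix to which it is applied.
The error is therefore a sum of martingale differences minus a positive semidefinite bias, which comes from minimizing over the input.
The martingale part is small in every direction fixed in advance, although its norm may be large.
We show that both the bias and closed-loop stability are controlled by matrices of size $m\times m$.
Uniform estimates are thus needed only over the input space.
\end{remark}

\section{Limits of design from samples: solution to Problem 2}\label{sec:limits}

A \emph{design rule} is a measurable, possibly randomized, map from $N$ samples and the data $(Q,R,X_0,\tau)$ to a gain.

\begin{theorem}[Lower bounds for all design rules]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $n\ge3$, $m\ge1$, $\tau\ge8$, $0<\epsilon\le1/100$, and $0<\delta\le1/8$.
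Consider all problems of these dimensions in which $F$ is Gaussian and Assumption \ref{ass:horizon} holds.
\begin{enumerate}
\item[(i)] If, on every such problem, a rule returns an $\epsilon$-optimal gain for $X_0$ with probability at least $1-\delta$, then
\[
N\ge c\,\tau\big(m+\tau\ln(1/\delta)\big)/\epsilon .
\]
\item[(ii)] If, on every such problem, a rule returns a gain that is $\epsilon$-optimal for all $X_0$ simultaneously with probability at least $7/8$, then $N\ge c\,n/\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:lower}.
\end{proof}

\begin{remark}[Contribution of Theorem \ref{thm:lower}]
For fixed $\tau\ge8$ and $K$, the optimal sample size in case {\rm SG} is $\Theta((m+\ln(1/\delta))/\epsilon)$ in this range of $\epsilon$ and $\delta$, uniformly in $n\ge3$.
Part (ii) shows that fixing $X_0$ in Theorem \ref{thm:main} is unavoidable.
\end{remark}

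We now turn to designs that keep one sample set $F_1,\dots,F_N$ and solve
\begin{equation}\label{eq:reuse}
H=C+\sum_{i=1}^Nw_iF_i^\top\Pi F_i,\qquad \Pi=\cS(H),\qquad L=\cL(H),
\end{equation}
where $w_i\ge0$ and $\sum_iw_i=1$.
Equal weights give the standard Monte Carlo design.
Any solution of the WSR equations for the empirical law also satisfies \eqref{eq:reuse}, with weights that depend on that solution.

\begin{theorem}[Reused samples]\label{thm:reuse}
\leavevmode
\begin{enumerate}
\item[(i)] For every $n\ge3$, there is a problem with Gaussian $F$, $m=1$, and $\tau=3$ for which the following holds for each $N$ with probability at least $1-Ne^{-(n-2)/16}$.
For all weights simultaneously, \eqref{eq:reuse} has a unique solution with $\Pi\succeq0$, and its gain satisfies
\[
J(L)\ge\frac1{13}\sqrt{\frac{n-2}{N}}\;J_* .
\]
\item[(ii)] Let Assumption \ref{ass:horizon} and case {\rm SG} of Assumption \ref{ass:moment} hold, let $\epsilon,\delta\in(0,1)$, and take $w_i=1/N$.
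Suppose that $N\ge c'K^4\tau^3(n+m+\ln(1/\delta))/\epsilon$, where $c'$ is a sufficiently large absolute constant.
Then, with probability at least $1-\delta$, \eqref{eq:reuse} has a unique solution with $\Pi\succeq0$, and its gain is $\epsilon$-optimal for all $X_0$ simultaneously.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{pf:reuse}.
\end{proof}

\begin{remark}[Contribution of Theorem \ref{thm:reuse}]
In case {\rm SG}, with the other parameters fixed and $\tau\ge3$, the worst-case sample size of \eqref{eq:reuse} is exactly linear in $n$.
No weight function removes this dependence, whereas resampling does.
\end{remark}

\section{Analytical example}\label{sec:example}

The following system can be solved in closed form and shows where reuse fails.

\subsection{Plant and exact solution}

Let $d=n-2$ and $x=(a,q,o)\in\mathbb{R}\times\mathbb{R}^d\times\mathbb{R}$.
Consider
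\begin{equation}\label{eq:ex}
a_{t+1}=u_t,\qquad q_{t+1}=(a_t-u_t)\,g_t/\sqrt d,\qquad o_{t+1}=g_t^\top q_t,
\end{equation}
with $g_t\sim\mathcal N(0,I_d)$, $Q=I$, $R=1$, and $x_0=(1,0,0)$.

First allow $g_t$ to have any law with second moment $\Sigma\ne0$.
The zero input drives every state to zero in three steps, so the Riccati solution is unique.
For $\Pi=\diag(\pi,I+\Sigma,1)$, the quadratic form of $C+\cF(\Pi)$ is
\[
a^2+(1+\pi)u^2+\kappa(a-u)^2+q^\top(I+\Sigma)q+o^2,\qquad \kappa:=\tr(\Sigma+\Sigma^2)/d .
\]
Minimizing over $u$ shows that \eqref{eq:ric} is solved by
\begin{equation}\label{eq:exsol}
\pi=\frac{1+\rho}{1-\rho},\qquad u=\rho a,\qquad\text{where }\rho\in(0,1)\text{ satisfies }\kappa(1-\rho)^2=2\rho .
\end{equation}
The true law has $\Sigma=I$ and $\kappa=2$.
Hence $\Pi_*=\diag(\sqrt5,2I,1)\preceq3Q$ and $J_*=\sqrt5$.
Under the true law, the controller $u=\rho a$ has cost
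\begin{equation}\label{eq:excost}
J=\frac{1+\rho^2+2(1-\rho)^2}{1-\rho^2}.
\end{equation}

\subsection{Reuse and resampling}

With $N$ reused samples and equal weights, $\Sigma$ is replaced by its empirical version, and $\E[\kappa]=2+(d+1)/N$.
The bias arises because the empirical model can draw the same vector $g$ twice in a row.
The inner product of consecutive vectors is then about $d$, instead of about $\sqrt d$.

In \eqref{eq:alg} with batches of size $N$, the coefficient at step $s\ge2$ is $\tr(\widehat\Sigma_s+\widehat\Sigma_s\widehat\Sigma_{s-1})/d$, where the two empirical matrices are independent.
Its mean is exactly $2$, and its variance is $10/(dN)+2(1+1/d)/N^2$.

For $d=10^4$ and $N=100$, resampling gives the value $2$ with standard deviation below $0.015$.
Reuse gives a mean of about $102$, and at that value \eqref{eq:excost} is about $3.3J_*$.

\section{Conclusion}\label{sec:conclusion}

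Under a moment condition and a bound on the effective horizon, a stabilizing gain that is near-optimal for a fixed initial distribution can be designed from a number of sampled matrices independent of the state dimension.
For sub-Gaussian matrices, resampling at each Riccati iteration attains the optimal order in the input dimension, accuracy, and confidence.
Reweighting a single sample set cannot attain it.

The optimal power of $\tau$ remains open, as does the optimal dependence on $m$ and $\delta$ under fourth moments.
Another question is whether Theorem \ref{thm:main} extends to weights that depend on the solution.

\appendix
\section*{Appendix}

\section{Supporting results}

\begin{lemma}[\citealp{Koning82}]\label{lem:koning}
Let $F$ have any law with finite second moments, and suppose that an MS stabilizing gain exists.
Then \eqref{eq:ric} has a unique positive semidefinite solution $\Pi_*$, and $\Pi_*\succeq Q$.
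The least cost from $x_0$ over all causal controllers is $x_0^\top\Pi_*x_0$.
It is attained by the MS stabilizing gain $L_*=\cL(C+\cF(\Pi_*))$.
\end{lemma}

The Cauchy--Schwarz inequality for a positive semidefinite form gives
\begin{equation}\label{eq:block}
D^{xu}D^{ux}\preceq\|D^{uu}\|\,D^{xx}\qquad\text{whenever }D\succeq0 .
\end{equation}

\begin{lemma}[Weak norms]\label{lem:weak}
Let $X$ be a random symmetric $k\times k$ matrix, and let $q\ge1$.
\begin{enumerate}
\item[(i)] For deterministic unit vectors $y,z$, we have $\|y^\top Xz\|_q\le[X]_q$.
\item[(ii)] For deterministic $Y\succeq0$, we have $\|\tr(YX)\|_q\le\tr(Y)[X]_q$.
If a deterministic linear map $\mathcal K$ preserves positive semidefiniteness, then $[\mathcal K(X)]_q\le\|\mathcal K(I)\|\,[X]_q$.
\item[(iii)] We have $\|X\|_q\le18[X]_q$ if $q\ge k$, and $\|X\|_2\le k[X]_2$.
If $X\succeq0$, then $\|X\|_1\le k[X]_1$.
\end{enumerate}
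\end{lemma}
\begin{proof}
Part (i) follows by polarization.
For (ii), diagonalize $Y$ and use the triangle inequality.
Then take $Y=\mathcal K^*(zz^\top)\succeq0$, whose trace is $z^\top\mathcal K(I)z$.
For (iii), there is a set of at most $9^k$ unit vectors $z$ over which $\|X\|\le2\max|z^\top Xz|$ \citep[Sections 4.2 and 4.4]{Vershynin18}.
Thus $\|X\|_q\le2\cdot9^{k/q}[X]_q$.
The other two bounds follow by comparing $\|X\|$ with the Frobenius norm and with the trace, respectively.
\end{proof}

\begin{lemma}[One batch]\label{lem:batch}
Let $\widehat\cF$ be formed from $N$ samples, and let $Y\succeq0$ and $P\succeq0$ be deterministic.
For an absolute constant $c_1$,
\[
\big\|\tr\big(Y(\widehat\cF-\cF)(P)\big)\big\|_r\le c_1K^2\sqrt{r/N}\,\tr(Y\cF(P)).
\]
This holds for $2\le r\le N$ in case {\rm SG}, and for $r=2$ in case {\rm FM}.
\end{lemma}
\begin{proof}
The variable $\phi=\tr(YF^\top PF)$ is a finite sum of squares $(y^\top Fz)^2$.
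By \eqref{eq:moment}, $\|\phi\|_r\le2rK^2\E\phi$ for all $r\ge1$ in case SG, and for $r=2$ in case FM.
The FM claim follows by computing the variance of the average.
In case SG, put $\psi=K^2\E\phi$.
Bernstein's inequality \citep[Theorem 2.8.1]{Vershynin18} bounds the probability that the centered average exceeds $t\psi$ in modulus by $2\exp(-cN\min\{t^2,t\})$, for an absolute $c>0$.
Integration bounds its $L^r$ norm by an absolute constant times $\psi(\sqrt{r/N}+r/N)$.
\end{proof}

The next lemma is a form of the hypercontraction method of \citet{Kwapien91}.

\begin{lemma}[Martingales with random scales]\label{lem:mart}
Let $p\ge2$ be an even integer, and let $d_j$ be martingale differences.
Suppose that there are predictable $\sigma_j\ge0$ such that, given the past, the $L^r$ norm of $d_j$ is at most $\sigma_j\sqrt r$ for $r=2,4,\dots,p$.
Then $\|\sum_jd_j\|_p^2\le22p\sum_j\|\sigma_j\|_p^2$.
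\end{lemma}
\begin{proof}
Condition on the past, put $S=\sum_{i<j}d_i$, and let $d_j'$ be a conditionally independent copy of $d_j$.
For $1\le k\le p/2$,
\[
\binom p{2k}=\binom{p/2}k\frac{(p-1)(p-3)\cdots(p-2k+1)}{1\cdot3\cdots(2k-1)}\le\binom{p/2}k\frac{p^k}{k!}.
\]
Jensen's inequality, symmetry, and $k^k\le e^kk!$ now give
\[
\E(S+d_j)^p\le\E(S+d_j-d_j')^p\le\sum_{k=0}^{p/2}\binom p{2k}S^{p-2k}(8k\sigma_j^2)^k\le(S^2+8ep\,\sigma_j^2)^{p/2}.
\]
Remove the conditioning and use the triangle inequality in $L^{p/2}$.
This yields $\|S+d_j\|_p^2\le\|S\|_p^2+22p\|\sigma_j\|_p^2$, which we sum over $j$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{pf:main}

Put $\beta:=1-1/\tau$, $\lambda:=\sqrt\beta$, and $\epsilon_1:=\min\{\epsilon,1/\tau\}$.
We use the elementary bounds
\[
\sum_{l\ge0}\beta^l=\tau,\qquad\sum_{l\ge0}\lambda^l\le2\tau,\qquad\sum_{l\ge0}\beta^{l/4}\le4\tau,\qquad1+\frac1{2\tau}\le\lambda^{-1}.
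\]
The third of these gives \eqref{eq:total}.

\paragraph{Step 1: Coordinates.}
Let $H_*=C+\cF(\Pi_*)$.
Replace $x$ by $\Pi_*^{1/2}x$ and $u$ by $(H_*^{uu})^{1/2}(u+L_*x)$.
This substitution commutes with minimization over $u$.
It therefore preserves the recursion \eqref{eq:alg}, the costs, and MS stability, and it also preserves \eqref{eq:moment}.
We keep the same letters for the transformed objects and scale $X_0$ so that $J_*=\tr X_0=1$.
Now $\Pi_*=I$, $H_*=I$, and $L_*=0$.
The matrix $C\succ0$ need not be block diagonal, but
\begin{equation}\label{eq:norm}
C+\cF(I)=I,\qquad C\succeq\tau^{-1}\diag(I,0),\qquad\tau^{-1}I\preceq\Pi_0\preceq I .
\end{equation}
Write $\cA(P):=\cF(P)^{xx}$ and $\cB(P):=\cF(P)^{uu}$.
Then $\cF(I)\preceq I$, $\cA(I)\preceq\beta I$, and $\cB(I)\preceq I$.

\paragraph{Step 2: A criterion for a good gain.}
For a symmetric $n\times n$ matrix $X$, define
\[
\cR(X):=\sum_{l\ge0}\lambda^{-l}\cA^l(X),\qquad
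\langle X\rangle:=\|\cB(\cR(X))\|+|\tr(X_0\cR(X))| .
\]
The series converges, and $\cR(I)\preceq2\tau I$.
The seminorm $\langle\cdot\rangle$ is monotone on positive semidefinite matrices, and $\langle I\rangle\le4\tau$.
We claim that
\begin{equation}\label{eq:crit}
\langle L^\top L\rangle\le\epsilon_1/6\quad\Longrightarrow\quad L\text{ is }\epsilon\text{-optimal for }X_0 .
\end{equation}

Let $O:=2\cR(L^\top L)$.
Then $O=2L^\top L+\lambda^{-1}\cA(O)$ and $\|\cB(O)\|\le1/(3\tau)$.
Young's inequality gives
\[
\E[(A-BL)^\top O(A-BL)]\preceq\Big(1+\frac1{2\tau}\Big)\cA(O)+(1+2\tau)L^\top\cB(O)L\preceq O-L^\top L .
\]
For $z=(x,-Lx)$, the identity in \eqref{eq:norm} reads
\begin{equation}\label{eq:bellman}
z^\top Cz+\E|Fz|^2=|x|^2+|Lx|^2 .
\end{equation}
Adding the two relations yields $z^\top Cz+\E[(Fz)^\top(I+O)Fz]\le x^\top(I+O)x$.
Summing along the closed loop bounds the cost from every $x_0$ by $x_0^\top(I+O)x_0$.
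Hence $L$ is MS stabilizing and $J(L)\le1+\tr(X_0O)\le1+\epsilon$.

\paragraph{Step 3: Two comparison processes.}
Put $a_s:=1-\beta^{s+1}$.
Using the same batches as \eqref{eq:alg}, define two processes of the form
\[
P_0:=I,\qquad G_s:=C+\widehat\cF_s(P_{s-1}),\qquad P_s:=b_s(G_s^{xx}-Z_s)+(1-b_s)I .
\]
The \emph{upper} process, marked $+$, has $b_s=1$ and $Z_s=0$.
The \emph{lower} process, marked $-$, has $b_s=a_{s-1}/a_s\in(0,1]$ and $Z_s=G_s^{xu}(G_s^{uu})^{-1}G_s^{ux}$.
In both, $P_s\succeq0$ and $G_s\succ0$.
We claim that
\begin{equation}\label{eq:sandwich}
a_{s-1}G_s^-\preceq H_s\preceq G_s^+,\qquad a_sP_s^-\preceq\Pi_s\preceq P_s^+ .
\end{equation}
The second pair holds at $s=0$ by \eqref{eq:norm}.
The upper bounds propagate because $\cS(H)\preceq H^{xx}$.
For the lower bounds, the identity $(1-a_{s-1})/\tau=a_s-a_{s-1}$ and induction give
\[
H_s\succeq a_{s-1}G_s^-+(1-a_{s-1})C\succeq a_{s-1}G_s^-+(a_s-a_{s-1})\diag(I,0).
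\]
Applying $\cS$ gives $\Pi_s\succeq a_sP_s^-$.

For either process, let $\xi_s:=(\widehat\cF_s-\cF)(P_{s-1})$.
Starting from $M_0=0$, $V_0=0$, and $b_0=1$, define
\[
M_s:=\xi_s+b_{s-1}\cF(M_{s-1}^{xx}),\qquad W_s:=b_{s-1}\cF(V_{s-1}),\qquad V_s:=W_s^{xx}+Z_s .
\]
Since $G_s=I+\xi_s+\cF(P_{s-1}-I)$, induction shows that
\begin{equation}\label{eq:decomp}
G_s=I+M_s-W_s,\qquad P_s=I+b_s(M_s^{xx}-V_s).
\end{equation}
The bias terms $W_s$ and $V_s$ are positive semidefinite, and they vanish for the upper process.

\paragraph{Step 4: The martingale part.}
For a level $\delta'\in\{\delta,\delta/T\}$, choose three parameters.
\begin{itemize}
\item In case SG, $p$ is the least even integer with $p\ge2m+\ln(20/\delta')$, and $\chi=18$, $\omega=e$.
\item In case FM, $p=2$, $\chi=m$, and $\omega=\sqrt{20/\delta'}$.
\end{itemize}
In both cases $\omega^{-p}\le\delta'/20$.
By Markov's inequality, for a random variable $\phi\ge0$, each of the bounds
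\begin{equation}\label{eq:markov}
\phi\le\omega\|\phi\|_p,\qquad\phi\le\omega^2\|\phi\|_{p/2}
\end{equation}
fails with probability at most $\delta'/20$.
Lemma \ref{lem:weak} gives, for random symmetric $X$,
\begin{equation}\label{eq:strong}
\|X\|_q\le\chi[X]_q\quad(X\text{ of size }m),\qquad
\|\langle X\rangle\|_q\le4\tau\chi[X]_q\quad(X\text{ of size }n).
\end{equation}
These hold for $q=p$, and also for $q=p/2$ when $X\succeq0$.

Define $\eta_s^2:=88c_1^2K^4p\sum_{j=1}^s\beta^{2(s-j)}/N_j$.
For an absolute constant $c_2\ge1$,
\begin{equation}\label{eq:eta}
(\chi\omega\eta_s)^2\le c_2\,\nu(\delta')\sum_{j=1}^s\beta^{2(s-j)}/N_j .
\end{equation}
Fix $\gamma:=10^{-5}$ and $c_0:=c_2/\gamma$.
At either level $\delta'$, the first term of $N_j$ in \eqref{eq:batch} ensures that $p\le N_j$ and
\begin{equation}\label{eq:etasmall}
(\chi\omega\eta_s)^2\le\gamma/\tau^2\qquad(s\le T).
\end{equation}

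We prove by induction that both processes satisfy
\begin{equation}\label{eq:M}
[M_s]_p\le\eta_s,\qquad[P_s]_p\le2 .
\end{equation}
This is clear for $s=0$.
For $s\ge1$, fix a unit vector $z$.
Define deterministic positive semidefinite matrices by $Y_s=zz^\top$ and $Y_{j-1}=\diag(\E[FY_jF^\top],0)$.
The bounds on $\cF(I)$ and $\cA(I)$ give $\tr Y_{j-1}\le\beta^{s-j}$.
Unrolling the recursion for $M_s$ yields
\[
z^\top M_sz=\sum_{j=1}^s\Big(\prod_{i=j}^{s-1}b_i\Big)\tr(Y_j\xi_j).
\]
Batch $j$ is independent of the earlier batches, which determine $P_{j-1}$.
The summands are therefore martingale differences.
By Lemma \ref{lem:batch}, applied conditionally, they satisfy the hypothesis of Lemma \ref{lem:mart} with
\[
\sigma_j=c_1K^2N_j^{-1/2}\tr(Y_{j-1}^{xx}P_{j-1}).
\]
Lemma \ref{lem:weak}(ii) and the induction hypothesis give $\|\sigma_j\|_p\le2c_1K^2N_j^{-1/2}\beta^{s-j}$.
Thus $[M_s]_p\le\eta_s$.
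Finally, $0\preceq P_s\preceq I+b_sM_s^{xx}$ by \eqref{eq:decomp}, so $[P_s]_p\le1+\eta_s\le2$.

For a unit vector $x$, the $m\times m$ matrix $M_s^{ux}xx^\top M_s^{xu}$ is positive semidefinite and has norm $|M_s^{ux}x|^2$.
Its weak $L^{p/2}$ norm is at most $\eta_s^2$ by Lemma \ref{lem:weak}(i).
Hence \eqref{eq:strong} gives
\begin{equation}\label{eq:MM}
[M_s^{xu}M_s^{ux}]_{p/2}\le\chi\eta_s^2 .
\end{equation}

\paragraph{Step 5: The bias.}
In this step all matrices belong to the lower process.
Define
\[
U_0:=0,\qquad U_s:=\lambda^{-1}\cA(U_{s-1})+4M_s^{xu}M_s^{ux},
\]
and let $\mathcal E$ be the event that
\[
\|M_s^{uu}\|\le\frac14\quad\text{and}\quad\|\cB(U_s)\|\le\frac1{8\tau}\qquad\text{for all }1\le s\le T .
\]
We claim that, on $\mathcal E$ and for $1\le s\le T$,
\begin{equation}\label{eq:bias}
W_s\preceq\cF(U_{s-1}),\qquad G_s^{uu}\succeq I/2,\qquad V_s\preceq U_s .
\end{equation}
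Suppose that $V_{s-1}\preceq U_{s-1}$, which is true for $s=1$.
The first claim follows, and so $\|W_s^{uu}\|\le1/(8\tau)$.
The second claim then follows from \eqref{eq:decomp}.
By \eqref{eq:block},
\[
Z_s\preceq2G_s^{xu}G_s^{ux}\preceq4M_s^{xu}M_s^{ux}+4W_s^{xu}W_s^{ux}\preceq4M_s^{xu}M_s^{ux}+\frac1{2\tau}W_s^{xx}.
\]
Therefore $V_s\preceq\lambda^{-1}W_s^{xx}+4M_s^{xu}M_s^{ux}\preceq U_s$, which completes the induction.

Since $\lambda^{-1}\cA(I)\preceq\lambda I$, Lemma \ref{lem:weak}(ii) and \eqref{eq:MM} give, at either level,
\begin{equation}\label{eq:U}
[U_s]_{p/2}\le4\chi\zeta_s,\qquad\zeta_s:=\sum_{j=1}^s\lambda^{s-j}\eta_j^2 .
\end{equation}
Take $\delta'=\delta/T$.
By \eqref{eq:strong}, $\|M_s^{uu}\|_p\le\chi\eta_s$ and $\|\cB(U_s)\|_{p/2}\le4\chi^2\zeta_s$.
By \eqref{eq:etasmall}, $\chi\omega\eta_s\le1/4$ and $4\chi^2\omega^2\zeta_s\le8\gamma/\tau\le1/(8\tau)$.
A union bound over $2T$ uses of \eqref{eq:markov} shows that $\mathcal E$ fails with probability at most $\delta/10$.

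\paragraph{Step 6: The final gain.}
Now take $\delta'=\delta$, and put $h:=\sqrt{\gamma\epsilon_1/\tau}$.
The choice of $T$ gives $\beta^T\le\epsilon/(c_0\tau)\le h$.
In particular $a_{T-1}\ge1/2$.

Let $D:=G_T^+-H_T$.
On $\mathcal E$, relations \eqref{eq:sandwich}, \eqref{eq:decomp}, and \eqref{eq:bias} give $H_T^{uu}\succeq I/4$ and
\[
0\preceq D\preceq\Delta:=\beta^TI+M_T^+-a_{T-1}M_T^-+\cF(U_{T-1}).
\]
Put $\Gamma:=(M_T^+)^{xu}(M_T^+)^{ux}$.
Since $H_T^{ux}=(M_T^+)^{ux}-D^{ux}$, inequality \eqref{eq:block} yields
\begin{equation}\label{eq:gain}
L_T^\top L_T\preceq16H_T^{xu}H_T^{ux}\preceq32\big(\Gamma+\|\Delta^{uu}\|\,\Delta^{xx}\big)\qquad\text{on }\mathcal E .
\end{equation}

The two terms in \eqref{eq:batch} together imply $N_j\ge c_0\tau^2\nu(\delta)\epsilon_1^{-1}\beta^{(T-j)/4}$.
Substituting this in \eqref{eq:eta} gives $(\chi\omega\eta_s)^2\le h^2\beta^{-(T-s)/4}$.
Consequently,
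\[
\chi\omega\eta_T\le h,\qquad
4\chi^2\omega^2\zeta_{T-1}\le4h^2\beta^{-1/4}\sum_{l\ge0}\beta^{l/4}\le32\tau h^2\le h,
\]
where the last step uses $\tau h\le\sqrt\gamma$.
Combine these bounds with \eqref{eq:markov}, \eqref{eq:strong}, \eqref{eq:M}, \eqref{eq:MM}, and \eqref{eq:U}.
Each of the following seven inequalities then fails with probability at most $\delta/20$:
\begin{gather*}
\|(M_T^\pm)^{uu}\|\le h,\qquad\|\cB(U_{T-1})\|\le h,\\
\langle(M_T^\pm)^{xx}\rangle\le4\tau h,\qquad\langle\cA(U_{T-1})\rangle\le4\tau h,\qquad\langle\Gamma\rangle\le4\tau h^2 .
\end{gather*}
With probability at least $1-\delta$, all seven hold together with $\mathcal E$.
In that case $\|\Delta^{uu}\|\le4h$ and $\langle\Delta^{xx}\rangle\le16\tau h$, so \eqref{eq:gain} gives
\[
\langle L_T^\top L_T\rangle\le32(4+64)\tau h^2=2176\,\gamma\epsilon_1\le\epsilon_1/6 .
\]
The theorem follows from \eqref{eq:crit}. \qed

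\section{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

We use two standard testing bounds \citep[Chapter 2]{Tsybakov09}, where $\mathrm{KL}$ is the Kullback--Leibler divergence of one sample.
\begin{enumerate}
\item[(T1)] If $N$ samples distinguish two laws with both error probabilities at most $\delta$, then $N\cdot\mathrm{KL}\ge\ln(1/(4\delta))$.
\item[(T2)] Let $d\ge2$, and let laws $P_\vartheta$ $(\vartheta\in\mathbb{R}^d,\ |\vartheta|\le4\varrho)$ satisfy $\mathrm{KL}(P_\vartheta\|P_0)\le|\vartheta|^2$.
If $N$ samples determine every such $\vartheta$ to distance $\varrho$ with probability at least $7/8$, then $N\ge d/(64\varrho^2)$.
\end{enumerate}
Statement (T1) is the Bretagnolle--Huber inequality.
For (T2), volume comparison gives at least $2^d$ parameters at mutual distances greater than $2\varrho$.
Fano's inequality then gives $(7d/8-1)\ln2\le16N\varrho^2$.

Each system below is enlarged to the required dimensions by adding inputs that have no effect and states that start at zero and are reset to zero.
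These coordinates receive unit cost weights and do not affect the arguments.

\paragraph{The term $m\tau/\epsilon$.}
Let $m\ge2$.
Take a scalar state with $x_0=1$, $Q=1$, and $R=I/8$.
Let $B=b^\top$ and $A=b^\top\vartheta+g$, where $b\sim\mathcal N(0,I_m)$ and $g\sim\mathcal N(0,1-2/\tau)$ are independent.
Then
\[
J(L)=\frac{1+|L|^2/8}{2/\tau-|L-\vartheta|^2}
\]
if the denominator is positive, and $J(L)=\infty$ otherwise.
Let $\varrho^2=4\epsilon/\tau$ and $|\vartheta|\le4\varrho$.
Then $J_*\le J(\vartheta)\le(1+\epsilon)\tau/2$, so Assumption \ref{ass:horizon} holds.
An $\epsilon$-optimal gain satisfies
\[
|L-\vartheta|^2\le\frac2\tau\big(1-(1+\epsilon)^{-2}\big)\le\varrho^2 .
\]
Also $\mathrm{KL}(P_\vartheta\|P_0)=|\vartheta|^2/(2-4/\tau)\le|\vartheta|^2$.
By (T2), $N\ge m\tau/(256\epsilon)$.

\paragraph{The term $\tau^2\ln(1/\delta)/\epsilon$.}
Take the state $(a,y_1,y_2)$ with $x_0=(1,0,0)$, $Q=I$, $R=1$, and next state
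\[
(0,\;g_1y_1+a-u,\;g_2y_2+u).
\]
Here $g_i\sim\mathcal N(0,1-1/\pi_i)$ are independent.
The two hypotheses are $(\pi_1,\pi_2)=\frac\tau2(1\pm\varrho,1\mp\varrho)$, with $\varrho=\sqrt{6\epsilon}\le1/4$.
Substitution in \eqref{eq:ric} gives $\Pi_*=\diag(J_*,\pi_1,\pi_2)$ with $J_*\le1+\pi_1\le\tau$, so Assumption \ref{ass:horizon} holds.

The optimal first input is $u_*=\pi_1/(1+\tau)$.
A controller with first input $u$ costs at least $J_*+(1+\tau)(u-u_*)^2$.
Thus an $\epsilon$-optimal gain has $|u-u_*|\le\sqrt\epsilon$.
The two values of $u_*$ differ by $\tau\varrho/(1+\tau)>2\sqrt\epsilon$, so the rule distinguishes the hypotheses.

The hypotheses exchange two variances $v_1,v_2\in[2/3,1]$ with $|v_1-v_2|\le5\varrho/\tau$.
Hence $\mathrm{KL}=(v_1-v_2)^2/(2v_1v_2)\le170\epsilon/\tau^2$.
Since $\delta\le1/8$, (T1) gives $N\ge\tau^2\ln(1/\delta)/(510\epsilon)$.
For $m=1$, this also covers the term $m\tau/\epsilon$.
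Part (i) follows.

\paragraph{Part (ii).}
Take the state $(q,o)\in\mathbb{R}^{n-1}\times\mathbb{R}$ with $Q=I$, $R=1$, and next state
\[
\big(0,\;(b\vartheta+g)^\top q+bu\big),
\]
where $b\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_{n-1})$ are independent.
Let $\varrho^2=6\epsilon$ and $|\vartheta|\le4\varrho\le1$.
Then $\Pi_*=\diag(2I+\vartheta\vartheta^\top/2,\,1)\preceq3I$.
From $x_0=(q,0)$, a gain applies a first input $u=-\ell^\top q$, and its excess cost is at least $2((\ell-\vartheta/2)^\top q)^2$.
If it is $\epsilon$-optimal for every unit $q$, then $|2\ell-\vartheta|\le\varrho$.
Here $\mathrm{KL}(P_\vartheta\|P_0)=|\vartheta|^2/2$, so (T2) gives $N\ge(n-1)/(384\epsilon)$. \qed

\section{Proof of Theorem \ref{thm:reuse}}\label{pf:reuse}

\paragraph{Part (i).}
Use the system \eqref{eq:ex}, with sampled vectors $g_1,\dots,g_N$.
Each satisfies $|g_i|^2\ge d/2$ except with probability at most $e^{-d/16}$ \citep[Lemma 1]{Laurent00}.
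Suppose that all $N$ of these inequalities hold.
For any weights, \eqref{eq:reuse} is the Riccati equation of a law with second moment $\Sigma=\sum_iw_ig_ig_i^\top$.
Its unique solution is given by \eqref{eq:exsol}, and
\[
\kappa\ge\frac{\tr\Sigma^2}d\ge\frac1d\sum_iw_i^2|g_i|^4\ge\frac d{4N}.
\]
Equation \eqref{eq:exsol} gives $1-\rho\le\sqrt{2/\kappa}$.
By \eqref{eq:excost},
\[
J(L)\ge\frac1{2(1-\rho)}\ge\sqrt{\frac d{32N}} .
\]
The claim follows because $J_*=\sqrt5$ and $\sqrt{160}<13$.

\paragraph{Part (ii).}
Use the coordinates of Step 1 in Appendix \ref{pf:main}.
Put $\xi:=(\widehat\cF-\cF)(I)$ and $r:=n+m+\ln(1/\delta)$.
Lemmas \ref{lem:weak}(iii) and \ref{lem:batch} give $\|\xi\|_r\le18c_1K^2\sqrt{r/N}$.
For large $c'$, Markov's inequality shows that
\[
\|\xi\|\le\eta:=\frac1{20}\sqrt{\epsilon/\tau^3}
\]
with probability at least $1-\delta$.
Assume this event and set $\varrho:=2\tau\eta\le1/10$.
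By \eqref{eq:norm},
\[
C+(1\pm\varrho)\widehat\cF(I)=(1\pm\varrho)(I+\xi)\mp\varrho C .
\]
With the upper signs, the $xx$ block is at most $((1+\varrho)(1+\eta)-2\eta)I\preceq(1+\varrho)I$.
With the lower signs, the matrix is at least $(1-\varrho)(1-\eta)I+2\eta\diag(I,0)$, so its image under $\cS$ is at least $(1-\varrho)I$.

The continuous monotone map $\Pi\mapsto\cS(C+\widehat\cF(\Pi))$ therefore preserves the set $\{\|\Pi-I\|\le\varrho\}$.
By Brouwer's theorem it has a fixed point there.
The corresponding gain has finite cost under the empirical law, so Lemma \ref{lem:koning} gives uniqueness.

At this solution, $\|H-I\|\le\eta+\varrho(1+\eta)\le3\tau\eta\le1/4$, and hence $\|L\|\le4\tau\eta$.
For $z=(x,-Lx)$, we obtain $|Lx|^2\le16\tau^3\eta^2\,z^\top Cz\le(\epsilon/2)z^\top Cz$.
Then \eqref{eq:bellman} gives
\[
(1-\epsilon/2)\,z^\top Cz+\E|Fz|^2\le|x|^2 .
\]
Summing along the closed loop bounds the cost from every $x_0$ by $|x_0|^2/(1-\epsilon/2)\le(1+\epsilon)|x_0|^2$.
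This proves MS stability and $\epsilon$-optimality for all $X_0$. \qed

\end{document}
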